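# Optimal Effective Sample Sizes for Partial Label Learning with the SAT Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

In partial label learning (PLL), the gold label of each training instance is hidden in a set of candidates. For $N$ examples, $C$ classes and ambiguity degree $\gamma$, the known error bound for the satisfiability-based (SAT) loss multiplies the Rademacher complexity by $2\sqrt{(C-1)\gamma+1}/(1-\gamma)$. We replace this factor by an absolute constant and evaluate the complexity at an *effective sample size*. For the vector Rademacher complexity, this size is $(1-\gamma)N$. For the smaller scalar complexity, which involves one label per instance, it is $N\min\{1,\log(1/\gamma)/\log k\}$, where $k\ge2$ bounds the mean number of candidates. Both sizes are optimal up to constants, for every learning algorithm. The bound allows unknown, instance-dependent and correlated candidates, has no extra logarithmic factors, and localizes to give fast rates. We also determine the best constant in front of the empirical SAT risk.

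## 1 Introduction

An annotator who cannot name the class of an instance can often rule out some classes. *Partial label learning* (Cour et al., 2011) trains a classifier from the candidates that remain. The usual measure of difficulty is the ambiguity degree $\gamma$, the largest probability that a given wrong label is a candidate.

The paper *Enhancing Deep Partial Label Learning via Casting it to a Satisfiability Problem*, cited below as [SAT], derives a loss from the logical disjunction of the candidates. Its main result, Theorem 5.4, is the bound

$$
\mathcal R^{01}(f)\le\frac1{1-\gamma}\left(\widehat{\mathcal R}^{SAT}(f)+2\sqrt{(C-1)\gamma+1}\,\mathfrak R_N(\mathcal F)+\sqrt{\frac{\log(1/\delta)}{2N}}\right),\tag{1}
$$

stated for the model in which every wrong label is a candidate with probability $\gamma$. Ambiguity enters the complexity term twice: through $1/(1-\gamma)$, and through the square root of the mean candidate set size.

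*How many examples does ambiguity really cost?* Each wrong label is ruled out at least a $1-\gamma$ fraction of the time, which suggests a sample of size $(1-\gamma)N$. The difficulty is that different labels are ruled out on different examples, so no single subsample tests all classifiers. We overcome this by describing most confident wrong predictions of a trained classifier with little information. Our **main contributions** are as follows.

**Methodology.** We bound the SAT loss from below by a margin, with constants independent of the candidate set (Lemma 4.1). This reduces the error bound to a counting problem on the training sample.

**Theory.** Theorem 5.3 replaces the complexity term of (1) by a constant times

$$
\min\left\{\mathfrak R^{\mathrm v}_{\lceil(1-\gamma)N\rceil},\ \mathfrak R^{\mathrm s}_{\lceil N/T\rceil}\right\},\qquad T=\max\left\{1,\frac{\log k}{\log(1/\gamma)}\right\},
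$$

where $\mathfrak R^{\mathrm v}$ and $\mathfrak R^{\mathrm s}$ are the vector and scalar complexities. It also holds with localized versions of both.

**Optimality.** Neither sample size can be increased by more than a constant factor (Theorem 6.1). The best constant multiplying $\widehat{\mathcal R}^{SAT}/(1-\gamma)$ in a bound free of $C$ is $1/\log\frac e{e-1}\approx2.18$ (Corollary 5.4 and Proposition 6.2).

The appendix contains all proofs.

## 2 Related Work

Cour et al. (2011) introduced the ambiguity degree and showed that the classification risk is at most $1/(1-\gamma)$ times the partial zero-one risk. Liu & Dietterich (2014) proved realizable learnability for classes of finite Natarajan dimension. Rademacher bounds for other PLL losses appear in Lv et al. (2020) and Feng et al. (2020), the latter under a specific generation model. The closest predecessor of (1) is the semantic-loss bound of Wang et al. (2023).

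General tools for vector-valued prediction can also be applied to the partial risk, after which one divides by $1-\gamma$. Vector contraction (Maurer, 2016; Cortes et al., 2016) leads to a term of order $\mathfrak R^{\mathrm v}_N/(1-\gamma)$. The sup-norm bounds of Lei et al. (2019) and Foster & Rakhlin (2019), and the optimistic bounds of Srebro et al. (2010) and Reeve & Kabán (2020), use complexities maximized over all inputs and carry logarithmic factors. Our complexities are averaged over the actual input distribution. Remark 5.6 compares the resulting rates. We know of no earlier bound that attains either effective sample size for arbitrary scoring classes and unknown candidate mechanisms.

Several ideas in our proofs come from other work. We localize with an offset, following Liang et al. (2015) and Zhivotovskiy & Hanneke (2018). Conditioning on a bad event and coupling sequentially is the method of Marton (1996). Charging data-dependent choices to mutual information follows Russo & Zou (2016) and Xu & Raginsky (2017). Lemma A.3 is a Sudakov-type estimate built from linear tilts, as in stochastic localization (Chen & Eldan, 2022). It is related to the Bayesian arguments of Zadik (2026) and Liu & Zadik (2026). Reconstructing labels from a subsample goes back to sample compression (Littlestone & Warmuth, 1986).

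## 3 Preliminaries

Logarithms are natural. The letter $c$ denotes an absolute constant that may change between occurrences.

**Partial label learning.** Let $\mathcal Y=[C]$ with $C\ge2$. The triples $(x_i,y_i,s_i)$, $i\in[N]$, are independent copies of $(X,Y,S)$, where $Y\in S\subseteq\mathcal Y$. The learner sees only $(x_i,s_i)$. We allow $S=\mathcal Y$, and $Y$ need not be a function of $X$.

**Classifiers.** The class $\mathcal F$ consists of measurable maps $f$ from $\mathcal X$ to the probability simplex $\Delta_C$. We take it nonempty and countable to avoid measurability questions. The prediction is $[f](x)=\arg\max_jf^j(x)$, with ties broken by a fixed rule, and $\mathcal R^{01}(f)=\mathbb P([f](X)\ne Y)$.

**Loss function.** The loss of [SAT] and its empirical risk are

$$
\ell^{SAT}(u,s)=-\log\Big(1-\prod_{j\in s}(1-u_j)\Big),\qquad \widehat{\mathcal R}^{SAT}(f)=\frac1N\sum_{i=1}^N\ell^{SAT}(f(x_i),s_i).
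$$

**Rademacher complexities.** For independent uniform signs $\sigma$, let

$$
\mathfrak R_n^{\mathrm v}=\frac1n\mathbb E_{x,\sigma}\sup_{f}\sum_{i=1}^n\sum_{j=1}^C\sigma_{ij}f^j(x_i),\qquad
\mathfrak R_n^{\mathrm s}=\frac1n\mathbb E_x\max_{a\in\mathcal Y^n}\mathbb E_\sigma\sup_f\sum_{i=1}^n\sigma_if^{a_i}(x_i).
$$

We read the complexity in (1) as the vector complexity $\mathfrak R^{\mathrm v}$. The scalar complexity $\mathfrak R^{\mathrm s}$ is that of supervised learning with the loss $1-f^y(x)$, under the least favorable labeling of the sample. Jensen's inequality shows that $\mathfrak R_n^{\mathrm s}\le\mathfrak R_n^{\mathrm v}$, that $\mathfrak R^{\mathrm v}_n$ is nonincreasing in $n$, and that $n\mathfrak R^{\mathrm v}_n$ is nondecreasing.

## 4 Methodology

### 4.1 From Satisfiability to Counting

Set $\kappa=\log\frac e{e-1}\approx0.459$.

**Lemma 4.1** (SAT loss and margin). *Let $u\in\Delta_C$ and $s\ne\emptyset$. Put $\alpha=\max_{j\in s}u_j$ and $\beta=\max_{j\notin s}u_j$, with $\beta=0$ if $s=\mathcal Y$. Then*

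$$
\ell^{SAT}(u,s)\ge\max\left\{\kappa-\frac{\alpha-\beta}{e-1},\ \frac{1-\alpha}e,\ -\log(1-\beta)\right\}.
$$

We attach three counts to each scoring function:

$$
\begin{aligned}
U(f)&=\#\{i:f^j(x_i)<3/4\text{ for all }j\},\\
V(f)&=\#\{i:f^j(x_i)>1/4\text{ for some }j\notin s_i\},\\
M(f)&=\#\{i:f^{y_i}(x_i)<3/4\}.
\end{aligned}
$$

Thus $U$ counts undecided predictions and $V$ counts violations of the candidate constraint. Lemma 4.1 bounds both by $cN\widehat{\mathcal R}^{SAT}(f)$. The count $M$ is the unobserved supervised margin error. Our main task is to bound it by a multiple of $U+V/(1-\gamma)$ plus a complexity term.

### 4.2 Localized Complexities

Let $\theta=2^{-10}$ and $\Phi=\{0,\phi_-,\phi_+\}$, where $\phi_-(u)=(3/4-u)_+^2$ and $\phi_+(u)=(u-1/4)_+^2$. Define

$$
G^{\mathrm v}(x_1,\dots,x_n)=\max_{\phi_{ij}\in\Phi}\mathbb E_\sigma\sup_f\sum_{i,j}(\sigma_{ij}-\theta)\,\phi_{ij}(f^j(x_i)).
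$$

Define $G^{\mathrm s}$ in the same way, but allow at most one nonzero $\phi_{ij}$ for each $i$. For $*\in\{\mathrm v,\mathrm s\}$, put $\mathfrak L_n^*=\mathbb E\,G^*(x_1,\dots,x_n)/n$.

**Remark 4.2.** Each member of $\Phi$ is $\frac32$-Lipschitz on $[0,1]$. Dropping the offset $\theta$ and applying the contraction principle gives

$$
0\le\mathfrak L_n^*\le\tfrac32\,\mathfrak R_n^*.\tag{2}
$$

## 5 Theoretical Analysis

**Definition 5.1** (Ambiguity parameters). The distribution has parameters $\gamma\in(0,1)$ and $k\ge2$ if, almost surely,

$$
\mathbb P(j\in S\mid X,Y)\le\gamma\quad\text{for all }j\ne Y,\qquad \mathbb E\big[\,|S|\ \big|\ X,Y\big]\le k.
$$

The second condition follows from the first when $k=\max\{2,(C-1)\gamma+1\}$, so it is not an additional assumption. Throughout, we write

$$
q=1-\gamma,\qquad T=\max\left\{1,\frac{\log k}{\log(1/\gamma)}\right\},\qquad n_{\mathrm v}=\lceil qN\rceil,\qquad n_{\mathrm s}=\lceil N/T\rceil.
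$$

### 5.1 Independence of the Candidate Set Size

Lemma 4.1 and standard tools already remove the square root from (1).

**Proposition 5.2.** *With probability at least $1-\delta$, every $f\in\mathcal F$ satisfies*

$$
\mathcal R^{01}(f)\le\frac1q\left(\frac{\widehat{\mathcal R}^{SAT}(f)}\kappa+5.1\,\mathfrak R_N^{\mathrm v}+\sqrt{\frac{\log(1/\delta)}{2N}}\right).
$$

With natural logarithms, (1) itself needs a constant larger than one on the empirical risk. For example, take the single function $f\equiv(0.49,0.51,0)$, with $Y=1$ and $\gamma=0.1$. Its error is $1$, while $\widehat{\mathcal R}^{SAT}(f)/q\le-\log(0.49)/0.9<0.8$.

### 5.2 Error Bound at the Effective Sample Size

**Theorem 5.3** (Main error bound). *There is an absolute constant $c$ with the following property. For every class $\mathcal F$, every distribution as in Definition 5.1, every $N\ge1$ and every $\delta\in(0,1)$, with probability at least $1-\delta$, all $f\in\mathcal F$ satisfy*

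$$
\mathcal R^{01}(f)\le c\left(\frac{\widehat{\mathcal R}^{SAT}(f)}{1-\gamma}+\min\left\{\mathfrak L^{\mathrm v}_{n_{\mathrm v}},\mathfrak L^{\mathrm s}_{n_{\mathrm s}}\right\}+\frac{\log(2/\delta)}{(1-\gamma)N}\right).
$$

*By (2), the same bound holds with $\min\{\mathfrak R^{\mathrm v}_{n_{\mathrm v}},\mathfrak R^{\mathrm s}_{n_{\mathrm s}}\}$.*

*Proof sketch.* Fix the inputs and gold labels, and let $f$ depend on the candidate sets. We construct a random message that predicts most confident wrong labels of $f$ but reveals little about those sets. Given the message, only one wrong label per instance has to be tested, and it is excluded with probability at least $q$. This bounds $M(f)$. A supervised argument then bounds the risk. See Appendices A.2–A.4.

**Corollary 5.4** (Coefficient of the empirical risk). *Fix $\tau\in(0,1]$. Each of the following holds for all $f\in\mathcal F$ with probability at least $1-\delta$:*

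$$
\mathcal R^{01}(f)\le c\left[\Big(\frac1\tau+\frac1{q\log(2/\tau)}\Big)\widehat{\mathcal R}^{SAT}(f)+\frac{\min\{\mathfrak R^{\mathrm v}_{n_{\mathrm v}},\mathfrak R^{\mathrm s}_{n_{\mathrm s}}\}}\tau+\frac{\log(2/\delta)}{qN}\right],\tag{3}
$$

$$
\mathcal R^{01}(f)\le\frac{\widehat{\mathcal R}^{SAT}(f)}{\kappa q}+c\,\mathfrak R^{\mathrm v}_{n_{\mathrm v}}+c\sqrt{\frac{\log(2/\delta)}{qN}}.\tag{4}
$$

**Corollary 5.5** (Fast rates). *Suppose that $b\ge1$ and $\mathbb E_\sigma\sup_f|\sum_{i\le m}\sigma_if^{a_i}(x_i)|\le b\sqrt m$ for all $m$ and all pairs $(x_i,a_i)$. Then the complexity term of Theorem 5.3 is at most*

$$
c\,b^2\min\left\{\frac{\log^3(2Cn_{\mathrm v})}{n_{\mathrm v}},\ \frac{\log^3(2n_{\mathrm s})}{n_{\mathrm s}}\right\}.
$$

**Remark 5.6** (Comparison). The following comparisons ignore absolute constants.

- We always have $\mathfrak R^{\mathrm v}_{n_{\mathrm v}}\le\mathfrak R^{\mathrm v}_N/q$. If the complexity decays as $n^{-1/2}$, then (4) improves the complexity term of (1) by the factor $\sqrt{((C-1)\gamma+1)/q}$. It improves the term obtained from vector contraction by $1/\sqrt q$.
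- If $\gamma=C^{-a}$ with $0<a\le1$, we may take $T\le1/a$. Candidate sets with about $C^{0.99}$ labels therefore cost only a constant factor in sample size, relative to the supervised scalar complexity.
- Applied to a smooth function of the margin, the theorem of Reeve & Kabán (2020) gives the term $b^2\log^3(NC)/(qN)$. Corollary 5.5 is never worse, and its second branch does not involve $C$.

## 6 Lower Bounds

The first lower bound uses the uniform model from the experiments of [SAT], in which wrong labels become candidates independently with probability $\gamma$.

**Theorem 6.1** (Both sample sizes are optimal). *Fix $\gamma$, $k$, $N$ and $*\in\{\mathrm v,\mathrm s\}$. Put $N_{\mathrm v}=qN$ and $N_{\mathrm s}=N/T$, and let $1/N_*\le\varepsilon\le1$. There are a uniform model with parameters $\gamma,k$, an input distribution, and a class $\mathcal F$ of one-hot scoring functions such that:*

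1. *$\mathfrak R_n^*\le\varepsilon\sqrt{5N_*/n}$ for every $n$;*
2. *every learner given $N$ examples has expected error at least $\varepsilon/16$ for some target in $\mathcal F$.*

The target has zero SAT loss. Taking $\varepsilon=1$ and $N$ large therefore shows that replacing $n_*$ by $rn_*$ in Theorem 5.3 forces its constant to grow at least as $\sqrt r$.

**Proposition 6.2** (The coefficient is optimal). *Fix $\gamma$. Let $A_1\ge0$ and $A_2\ge3$ be independent of $C$ and $\mathcal F$. Suppose that, for every problem of ambiguity degree at most $\gamma$,*

$$
\mathcal R^{01}(f)\le A_1\widehat{\mathcal R}^{SAT}(f)+A_2\sup_n\mathfrak R^{\mathrm v}_n+o(1)\qquad(N\to\infty)
$$

*holds for all $f\in\mathcal F$ with probability at least $1/2$. Then $A_1\ge1/\kappa$ and $A_1\ge1/(2q\log A_2)$.*

Letting $\gamma\to0$ shows that the constant $1/\kappa$ in (4) cannot be lowered. The second inequality shows that the trade-off in (3) has the right order for $\tau\ge\sqrt q$.

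## 7 Conclusions

For the SAT loss, ambiguity affects the Rademacher term only through the sample size. Up to constants, $N$ partial labels count as $(1-\gamma)N$ examples for the vector complexity and as $N/T$ examples for the scalar complexity, and no learner improves on these counts in general. The absolute constant in Theorem 5.3 is large and has not been optimized. Proposition 5.2 is better suited to numerical use.

## A Proofs

### A.1 Proofs of Lemma 4.1 and Proposition 5.2

*Proof of Lemma 4.1.* Let $\Pi=\prod_{j\in s}(1-u_j)$. We claim that $\Pi\ge(1-\alpha+\beta)/e$. Both sides vanish if $\alpha=1$. Otherwise, set aside one largest coordinate in $s$. The other coordinates in $s$ sum to at most $1-\alpha-\beta$, and each satisfies $1-u_j\ge e^{-u_j/(1-u_j)}\ge e^{-u_j/(1-\alpha)}$. Hence

$$
\Pi\ge(1-\alpha)\exp\Big(-1+\frac\beta{1-\alpha}\Big)\ge\frac{1-\alpha+\beta}e.
$$

The first two bounds follow from the tangents to the increasing convex function $-\log(1-z)$ at $z=1/e$ and $z=0$. The third follows from $1-\Pi\le\sum_{j\in s}u_j\le1-\beta$. ∎

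*Proof of Proposition 5.2.* Put $L=1/(\kappa(e-1))<1.27$ and $\rho(u,s)=\min\{1,(1-L(\alpha-\beta))_+\}$. Lemma 4.1 gives $\rho\le\ell^{SAT}/\kappa$. Since $\rho=1$ whenever the prediction lies outside $s$,

$$
q\,\mathcal R^{01}(f)\le\mathbb P([f](X)\notin S)\le\mathbb E\rho(f(X),S).
$$

The function $\rho$ is $\sqrt2L$-Lipschitz in $u$ for the Euclidean norm. By Maurer (2016), the Rademacher complexity of a Euclidean Lipschitz loss class is at most $\sqrt2$ times the Lipschitz constant times $\mathfrak R_N^{\mathrm v}$. Here this is $2L\mathfrak R_N^{\mathrm v}$. The standard bound for $[0,1]$-valued losses now bounds $\mathbb E\rho$ by its empirical mean plus $4L\mathfrak R_N^{\mathrm v}+\sqrt{\log(1/\delta)/(2N)}$. ∎

### A.2 Four Lemmas

In A.2, A.3 and A.4 up to (10), we assume only that the scores are nonnegative and sum to *at most* one.

Let $B_p$ be a random subset of $[N]$ containing each index independently with probability $p$. For fixed inputs, define

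$$
\Gamma_p^*=\mathbb E_{B_p}\,G^*\big((x_i)_{i\in B_p}\big).
$$

Clearly $0\le\Gamma_p^{\mathrm s}\le\Gamma_p^{\mathrm v}$. We will use the Donsker–Varadhan formula

$$
\log\mathbb E_Pe^\Psi=\sup_Q\big\{\mathbb E_Q\Psi-\mathrm{KL}(Q\|P)\big\}.\tag{DV}
$$

**Lemma A.1** (Random inputs). *For $p\in(0,1)$, $n\ge1$ and $t>0$, with probability at least $1-4\cdot2^{-t}$,*

$$
\Gamma_p^*\le4(pN+n-1)\mathfrak L_n^*+2pt.
$$

*Proof.* The function $G^*$ does not decrease when inputs are added, because $0\in\Phi$. It is subadditive over disjoint sets of indices. On a single input it is at most $2$, by contraction. Splitting $B_p$ into $\lceil|B_p|/n\rceil$ groups of size at most $n$ gives

$$
\mathbb E\Gamma_p^*\le\mu:=(pN+n-1)\mathfrak L_n^*.
$$

Thus the set $\mathcal A=\{x\in\mathcal X^N:\Gamma_p^*\le2\mu\}$ has probability at least $1/2$.

Let $d(x)=\min_{x',x''\in\mathcal A}\#\{i:x_i\notin\{x_i',x_i''\}\}$. Talagrand (1995, Theorem 3.1.1) proves that $\mathbb P(d\ge t)\le2^{-t}\,\mathbb P(\mathcal A)^{-2}$ for every product measure. The function $\Gamma^*_p$ inherits monotonicity and subadditivity, and is at most $2p$ on a single input. Partition the indices into those matching $x'$, the remaining ones matching $x''$, and the rest. This gives $\Gamma_p^*(x)\le4\mu+2p\,d(x)$. ∎

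For the rest of A.2 and in A.3, the pairs $(x_i,y_i)$ are fixed.

**Lemma A.2** (Subsampling). *Fix $p\in(0,1)$, labels $a_i$ and functions $\phi_i\in\Phi$. Put $w_i(f)=\phi_i(f^{a_i}(x_i))$ and*

$$
\Psi(B)=\sup_f\Big\{\frac p8\sum_{i=1}^Nw_i(f)-\sum_{i\in B}w_i(f)\Big\}.
$$

*(a) We have $\mathbb E\Psi(B_{p/2})\le\Gamma_p^{\mathrm s}/2$.*

*(b) If $B$ contains the indices independently, each with probability at least $p$, then $\log\mathbb Ee^{\Psi(B)}\le\Gamma_p^{\mathrm s}/2$.*

*Proof.* (a) Let $J$ have the law of $B_p$, and let $B=\{i\in J:\sigma_i=-1\}$, which has the law of $B_{p/2}$. Given $B$, the mean of $\mathbf 1\{i\in J\}(\sigma_i-\theta)$ is

- $-1-\theta\ge p/4-2$ for $i\in B$;
- $(1-\theta)p/(2-p)\ge p/4$ for $i\notin B$.

Since $w_i\ge0$, conditional Jensen's inequality gives $\Gamma_p^{\mathrm s}\ge2\mathbb E\Psi(B)$.

(b) As $\Psi$ is nonincreasing, it suffices to treat $B_p$, whose law we call $\nu$. Let $B$ have an arbitrary law $Q$, and put $\pi_i=Q(i\in B\mid B\cap[i-1])$. Construct a set $B'$ sequentially, using fresh randomness.

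- If $\pi_i\ge p/2$, include $i$ with probability $p/(2\pi_i)$ when $i\in B$, and never otherwise.
- If $\pi_i<p/2$, include $i$ always when $i\in B$, and with probability $(p/2-\pi_i)/(1-\pi_i)$ otherwise.

Given the past of both sets, $i$ enters $B'$ with probability $p/2$. So $B'$ has the law of $B_{p/2}$.

For $\pi\le p$, the Bernoulli divergence satisfies $\mathrm{kl}(\pi\|p)\ge(p-\pi)^2/(2p)\ge p/2-\pi$. The chain rule therefore gives

$$
\mathbb E|B'\setminus B|=\sum_i\mathbb E(p/2-\pi_i)_+\le\mathrm{KL}(Q\|\nu).
$$

Since $w_i\le1$, we have $\Psi(B)\le\Psi(B')+|B'\setminus B|$. By (a), $\mathbb E_Q\Psi\le\Gamma_p^{\mathrm s}/2+\mathrm{KL}(Q\|\nu)$. Now apply (DV). ∎

**Lemma A.3** (A short description). *Let $f$ be a finitely supported random element of $\mathcal F$, and let $p\in(0,1)$. Fix $\phi_{ij}\in\Phi$ such that $w_i=(\phi_{ij}(f^j(x_i)))_{j\le C}$ always satisfies $\|w_i\|_1\le2$. One can generate from $f$ a finite-valued message $Z$, which determines nonnegative vectors $\bar w_i$ with $\mathbb E\bar w_i=\mathbb Ew_i$, such that*

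$$
D:=\sum_i\mathbb E\|w_i-\bar w_i\|_2^2\le\frac{4\Gamma_p^{\mathrm v}}p+4\theta\sum_i\mathbb E\|w_i\|_1,\qquad I(f;Z)\le\frac{pD}{16}.
$$

*If at most one $\phi_{ij}$ is nonzero for each $i$, then $\Gamma_p^{\mathrm s}$ may replace $\Gamma_p^{\mathrm v}$.*

*Proof.* We generate $Z=(Z_1,\dots,Z_N)$ in order. Put $\bar w_i=\mathbb E[w_i\mid Z_{<i}]$. Given $f$ and $Z_{<i}$, let $Z_i$ be the zero vector with probability $1-p$, and let it equal $\sigma\in\{\pm1\}^C$ with probability

$$
p\,2^{-C}\Big(1+\tfrac14\langle\sigma,w_i-\bar w_i\rangle\Big).
$$

These numbers are nonnegative because $\|w_i-\bar w_i\|_1\le4$, and they sum to $p$.

Averaging over $f$ given $Z_{<i}$ removes the linear term. Thus the $Z_i$ are independent, and each is zero with probability $1-p$ and a uniform sign vector otherwise. By the definition of $\Gamma_p^{\mathrm v}$,

$$
\Gamma_p^{\mathrm v}\ge\sum_i\mathbb E\big[\langle Z_i,w_i\rangle-\theta\mathbf 1\{Z_i\ne0\}\|w_i\|_1\big]
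=\frac p4\sum_i\mathbb E\langle w_i,w_i-\bar w_i\rangle-\theta p\sum_i\mathbb E\|w_i\|_1.
$$

The same holds with $\Gamma_p^{\mathrm s}$ in the scalar case. The first sum on the right equals $D$, which proves the first claim.

The $\chi^2$-divergence of the law of $Z_i$ given $(f,Z_{<i})$ from its law given $Z_{<i}$ is $p\|w_i-\bar w_i\|_2^2/16$. The second claim follows from $\mathrm{KL}\le\chi^2$ and the chain rule. ∎

Let $P=\bigotimes_iP_i$ be the law of $s=(s_1,\dots,s_N)$ given the pairs $(x_i,y_i)$. A subscript $A\subseteq[N]$ denotes restriction to $A$.

**Lemma A.4** (Testing guessed labels). *Let $(s,f,Z)$ have any finitely supported joint law. Suppose that $Z$ determines a set $A\subseteq[N]$ and labels $a_i\ne y_i$ for $i\in A$. Put*

$$
K=\mathbb E\,\mathrm{KL}\big(\mathrm{law}(s_A\mid Z)\,\|\,P_A\big),\qquad H=\#\{i\in A:a_i\in s_i,\ f^{a_i}(x_i)\ge3/4\}.
$$

*Then*

$$
\text{(a)}\quad\mathbb EH\le\frac{32}q\big(\mathbb EV(f)+K+\Gamma_q^{\mathrm s}\big),\qquad
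\text{(b)}\quad\mathbb EH\le\frac{K+\mathbb E|A|}{\log(1/\gamma)}.
$$

*Proof.* We argue conditionally on $Z$ and then average.

(a) In Lemma A.2 take $p=q$, with $\phi_i=\phi_+$ on $A$ and $\phi_i=0$ elsewhere. Let $B=\{i\in A:a_i\notin s_i\}\cup([N]\setminus A)$. Under $P_A$, this set satisfies the hypothesis of Lemma A.2(b). So (DV) gives $\mathbb E\Psi(B)\le K+\Gamma_q^{\mathrm s}/2$ under the given joint law. Finally, $\sum_iw_i(f)\ge H/4$ and $\sum_{i\in B}w_i(f)\le V(f)$, so $\Psi(B)\ge qH/32-V(f)$.

(b) Let $H'=\#\{i\in A:a_i\in s_i\}\ge H$. Independence gives $\mathbb E_{P_A}\gamma^{-H'}\le2^{|A|}$. Apply (DV) to $H'\log(1/\gamma)$. ∎

### A.3 Disambiguation of the Training Sample

**Proposition A.5.** *Let $p=2^{-15}/T$ and $t>0$. Each of the following holds for all $f\in\mathcal F$ with $P$-probability at least $1-e^{-t}$:*

$$
M(f)\le c\left(U(f)+\frac{V(f)+t+\Gamma_q^{\mathrm v}}q\right),\tag{5}
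$$

$$
M(f)\le c\left(U(f)+\frac{V(f)+t+\Gamma_q^{\mathrm s}}q+\frac{\Gamma_p^{\mathrm s}}p\right).\tag{6}
$$

*Proof.* Suppose that one of the inequalities fails with probability greater than $e^{-t}$. Draw $s$ from $P$ conditioned on failure, and choose a violating function $f=f(s)$. Then $f$ has finite support and $\mathrm{KL}(\mathrm{law}(s)\|P)\le t$. Using only these two facts, we show that the inequality holds in expectation with an absolute constant. For that constant, this is a contradiction.

If some $j\in s_i\setminus\{y_i\}$ has $f^j(x_i)\ge3/4$, call this unique label $h_i$. Otherwise put $h_i=y_i$. In both cases $h_i\in s_i$. Let $W=\{i:h_i\ne y_i\}$ and $m=\mathbb EM(f)$. An index counted by $M$ is undecided, or has a confident label outside $s_i$, or belongs to $W$. Hence

$$
\mathbb E|W|\le m\le\mathbb EU+\mathbb EV+\mathbb E|W|.\tag{7}
$$

**Proof of (5).** Apply Lemma A.3 at rate $q$, with $\phi_{iy_i}=\phi_-$ and $\phi_{ij}=\phi_+$ for $j\ne y_i$. We have $\|w_i\|_1\le2$, because $\phi_-\le1$ and $\phi_+(u)\le u$. Also $w_i=0$ whenever $f^{y_i}(x_i)\ge3/4$. Therefore

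$$
D\le4\Gamma_q^{\mathrm v}/q+8\theta m.
$$

Take $A=[N]$ and $a_i\in\arg\max_{j\ne y_i}\bar w_i^j$. If $i\in W$ and $a_i\ne h_i$, then $w_i^{h_i}\ge1/4$ and $w_i^{a_i}=0$, whereas $\bar w_i^{a_i}\ge\bar w_i^{h_i}$. This forces $\|w_i-\bar w_i\|_2^2\ge1/32$. Thus $\mathbb E|W|\le\mathbb EH+32D$.

By data processing,

$$
K=\mathrm{KL}(\mathrm{law}(s)\|P)+I(s;Z)\le t+qD/16.
$$

Lemma A.4(a) and (7) now give

$$
m\le\mathbb EU+\mathbb EV+\frac{32}q(\mathbb EV+t+\Gamma_q^{\mathrm v})+34D.
$$

Substitute the bound on $D$. Since $34\cdot8\theta<1/2$, we can solve for $m$, which gives (5) in expectation.

**Proof of (6).** We first locate most of $W$, and then identify its labels.

*Step 1: locating the errors.* Apply Lemma A.3 at rate $p$, with $\phi_{iy_i}=\phi_-$ and all other $\phi_{ij}$ zero. Call the message $Z_0$, and regard $w_i\in[0,1]$ as a scalar. Since $\sum_iw_i\le M$ and $D\le\sum_i\mathbb Ew_i^2$,

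$$
D\le\min\{m,\ 4\Gamma_p^{\mathrm s}/p+4\theta m\},\qquad
K_0:=\mathbb E\,\mathrm{KL}(\mathrm{law}(s\mid Z_0)\|P)\le t+\frac{pm}{16}.
$$

Let $A_0=\{i:\bar w_i\ge1/8\}$. Then $\mathbb E|A_0|\le8m$. Every $i\in W$ has $w_i\ge1/4$, so $\mathbb E|W\setminus A_0|\le64D$.

*Step 2: identifying the labels.* Draw $J$ with the law of $B_{p/2}$, independently of $(s,Z_0)$. Put

$$
Z_1=(Z_0,J,s_J),\qquad Z=(Z_1,h_{J\cap A_0}),\qquad A=A_0\setminus J.
$$

Let $g$ be the first function, in a fixed enumeration of $\mathcal F$, with $g^{h_i}(x_i)\ge3/4$ for all $i\in J\cap A_0\cap W$. It exists because $f$ qualifies, and it is determined by $Z$. Take $a_i\in\arg\max_{j\ne y_i}g^j(x_i)$.

Condition on $(s,Z_0)$. Apply Lemma A.2(a) with labels $h_i$, taking $\phi_i=\phi_-$ on $A_0\cap W$ and zero elsewhere. The terms of $g$ vanish on $J$, so

$$
\mathbb E\sum_{i\in A_0\cap W}\phi_-(g^{h_i}(x_i))\le\frac{4\Gamma_p^{\mathrm s}}p.
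$$

If $i\in A_0\cap W$ and $a_i\ne h_i$, then $g^{h_i}(x_i)\le1/2$, so its term is at least $1/16$. Every other index of $W$ lies outside $A_0$, lies in $J$, or is counted by $H$. Therefore

$$
\mathbb E|W|\le\mathbb EH+64D+\frac{pm}2+\frac{64\Gamma_p^{\mathrm s}}p
\le\mathbb EH+\frac{320\Gamma_p^{\mathrm s}}p+\frac m3.\tag{8}
$$

The last step uses $256\theta+p/2<1/3$.

*Step 3: the information revealed.* The set $A$ is determined by $Z_1$, so

$$
K=\mathbb E\,\mathrm{KL}(\mathrm{law}(s_A\mid Z_1)\|P_A)+I(s_A;h_{J\cap A_0}\mid Z_1).
$$

The first term is at most $K_0$ by the chain rule, because $P$ is a product measure, $A\cap J=\emptyset$, and $J$ is independent of $(s,Z_0)$.

For the second term, note that $h_i\in s_i$ and that $Z_1$ contains $s_J$. Bounding mutual information by entropy gives the upper bound

$$
\mathbb E\sum_{i\in J\cap A_0}\log|s_i|=\frac p2\,\mathbb E\sum_{i\in A_0}\log|s_i|\le\frac p2\,(K_0+8m\log k).
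$$

The inequality is (DV) given $Z_0$, together with $\mathbb E_P\prod_{i\in A_0}|s_i|\le k^{|A_0|}$.

Put $\lambda=\log(1/\gamma)$. Using $k\ge2$ and $T\ge(\log k)/\lambda$, we conclude that

$$
K\le2K_0+4pm\log k\le2t+5pm\log k\le2t+5\cdot2^{-15}\lambda m.
$$

*Step 4: testing the labels.* If $\lambda\ge32$, Lemma A.4(b) gives

$$
\mathbb EH\le t+(5\cdot2^{-15}+1/4)\,m.
$$

If $\lambda<32$, then $q=1-e^{-\lambda}\ge\lambda/(1+\lambda)\ge\lambda/33$. In this case we use Lemma A.4(a), where the resulting coefficient of $m$ is at most $32\cdot33\cdot5\cdot2^{-15}<1/3$. In both cases,

$$
\mathbb EH\le\frac{32}q(\mathbb EV+2t+\Gamma_q^{\mathrm s})+\frac m3.\tag{9}
$$

Combining (7), (8) and (9) and solving for $m$ gives (6) in expectation. ∎

### A.4 Proof of Theorem 5.3

Write $e(f)=\mathbb P(f^Y(X)\le1/2)$.

**Lemma A.6** (From the sample to the population). *For $1\le n\le N$ and $t\ge1$, with probability at least $1-10\cdot2^{-t}$, all $f\in\mathcal F$ satisfy*

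$$
e(f)\le c\left(\frac{M(f)}N+\mathfrak L_n^{\mathrm s}+\frac tN\right).
$$

*Proof.* Draw $B$ with the law of $B_{1/2}$. Let $(x_i',y_i')$ equal $(x_i,y_i)$ for $i\in B$, and let it be a fresh copy otherwise. The primed sample is i.i.d. and independent of $B$.

Apply Lemma A.1, and Lemma A.2(b) with Markov's inequality, to the primed sample. Take $p=1/2$ and $w_i(f)=\phi_-(f^{y_i'}(x_i'))$, and note that $\sum_{i\in B}w_i(f)\le M(f)$. With probability at least $1-5\cdot2^{-t}$, all $f$ satisfy

$$
\tfrac1{256}\#\{i:f^{y_i'}(x_i')\le1/2\}\le M(f)+3N\mathfrak L_n^{\mathrm s}+2t.
$$

Suppose that the original sample admits an $f$ for which $(Ne(f)/2-1)/256$ exceeds the right side. Fix the first such $f$. Given the original sample, the fresh indices contribute a $\mathrm{Bin}(N,e(f)/2)$ variable to the count. A binomial variable is at least the floor of its mean with probability at least $1/2$. So the displayed inequality fails with conditional probability at least $1/2$. Such original samples therefore have probability at most $10\cdot2^{-t}$. ∎

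Take $t=\log_2(20/\delta)$. Since $n_{\mathrm v}-1\le qN$, Lemma A.1 gives

$$
\Gamma_q^{\mathrm v}/q\le8N\mathfrak L^{\mathrm v}_{n_{\mathrm v}}+2t.
$$

For the scalar branch, we have $1/T\le\min\{1,\log_2(1/\gamma)\}\le2q$. The last inequality is clear for $\gamma\le1/2$, and follows from convexity on $[1/2,1]$. Since $n_{\mathrm s}-1\le N/T$, Lemma A.1 gives, for $p=2^{-15}/T$,

$$
\Gamma_q^{\mathrm s}/q\le12N\mathfrak L^{\mathrm s}_{n_{\mathrm s}}+2t,\qquad
\Gamma_p^{\mathrm s}/p\le4(1+2^{15})N\mathfrak L^{\mathrm s}_{n_{\mathrm s}}+2t.
$$

Choose the branch with the smaller complexity. This choice does not depend on the sample. Combine its estimates with Proposition A.5 and Lemma A.6, using $\mathfrak L_n^{\mathrm s}\le\mathfrak L_n^{\mathrm v}$. Outside an event of probability at most $19\cdot2^{-t}\le\delta$, all $f$ satisfy

$$
e(f)\le c\left(\frac{U(f)}N+\frac{V(f)}{qN}+\min\{\mathfrak L^{\mathrm v}_{n_{\mathrm v}},\mathfrak L^{\mathrm s}_{n_{\mathrm s}}\}+\frac{\log(2/\delta)}{qN}\right).\tag{10}
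$$

A misclassification forces $f^Y(X)\le1/2$, so $\mathcal R^{01}(f)\le e(f)$. By Lemma 4.1, each index counted by $U$ has loss at least $1/(4e)$, and each index counted by $V$ has loss at least $\log(4/3)$. The theorem follows. ∎

### A.5 Proofs of the Corollaries

*Proof of Corollary 5.4.* Put $\psi(u)=(u-1+\tau)_+/\tau$ and $\tilde f^j=\psi\circ f^j$. Since $\psi(u)\le u$ on $[0,1]$, the new scores sum to at most one, and $\mathcal R^{01}(f)\le e(\tilde f)$. We apply (10) to the transformed class.

By contraction, its localized complexities are at most $3/(2\tau)$ times the corresponding Rademacher complexities of $\mathcal F$. An index counted by $U(\tilde f)$ has $\alpha<1-\tau/4$, so the loss of $f$ there is at least $\tau/(4e)$. An index counted by $V(\tilde f)$ has $\beta>1-3\tau/4$, so the loss is at least $\log\frac4{3\tau}\ge\frac25\log\frac2\tau$. This proves (3).

Let $c_0\ge1$ be the constant in (3), and take $\tau=2e^{-c_0}$. If $q\le\tau/c_0$, the coefficient of the empirical risk in (3) is at most $2/q\le1/(\kappa q)$. This gives (4), since we may assume $\log(2/\delta)\le qN$. If $q>\tau/c_0$, then $1/q$ is bounded by an absolute constant, and (4) follows from Proposition 5.2 and $\mathfrak R_N^{\mathrm v}\le\mathfrak R^{\mathrm v}_{n_{\mathrm v}}$. ∎

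*Proof of Corollary 5.5.* Fix $m$ pairs $(x_i,a_i)$, with repetitions allowed, and functions $\phi_i\in\Phi$. Put $w_i(f)=\phi_i(f^{a_i}(x_i))$. For $r\in\{1,2,4,\dots\}$ with $r\le2m$, let

$$
X_r=\sup\Big\{\sum_i\sigma_iw_i(f):\sum_iw_i(f)\le r\Big\},
$$

omitting those $r$ for which no $f$ qualifies.

The $\phi_i$ are nonnegative and have $2$-Lipschitz derivatives. For such losses, the local contraction lemma of Srebro et al. (2010, Section 2) states that $\mathbb EX_r\le\Lambda\sqrt r$, where $\Lambda=cb\log^{3/2}(2m)$. The Efron–Stein inequality gives $\mathrm{Var}X_r\le2r$, since $\sum_iw_i^2\le r$.

For each $f$, take the smallest such $r$ with $\sum_iw_i(f)\le r$. Then

$$
\sum_i(\sigma_i-\theta)w_i(f)\le X_r-\frac{\theta r}2+\theta\le\frac{\Lambda^2}\theta+\frac{(X_r-\mathbb EX_r)^2}{\theta r}+\theta.
$$

Bound the middle term by its sum over all $r$. The expected supremum over $f$ is then at most $cb^2\log^3(2m)$. Use $m=nC$ for $G^{\mathrm v}$ and $m=n$ for $G^{\mathrm s}$. ∎

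### A.6 Proofs of the Lower Bounds

*Proof of Theorem 6.1.* Take $C=2$ in the vector case and $C=1+\lfloor(k-1)/\gamma\rfloor$ in the scalar case. In both cases the mean candidate set size is at most $k$.

Let $d=\lceil4\varepsilon N_*\rceil\le5\varepsilon N_*$. Give mass $\varepsilon/d$ to each of $d$ inputs, and give the remaining mass to one input with label $1$. Let $\mathcal F$ contain all labelings of the $d$ inputs.

An input that occurs $r$ times contributes at most $\sqrt r$ to the unnormalized complexity. In the scalar case, this is because

$$
\mathbb E\max_j\sum_{i:a_i=j}\sigma_i\le\Big(\sum_j\#\{i:a_i=j\}\Big)^{1/2}=\sqrt r.
$$

In the vector case, the contribution is $\frac12\mathbb E|\sum_{i\le r}(\sigma_{i1}-\sigma_{i2})|\le\sqrt r$. The input with a fixed label contributes zero. Jensen's inequality gives $\mathfrak R_n^*\le\sqrt{\varepsilon d/n}$, which proves the first claim.

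Now draw the target uniformly from $\mathcal F$, and fix one of the $d$ inputs. Its number $r$ of training occurrences has mean at most $N/(4N_*)$. So $r<N/(2N_*)$ with probability at least $1/2$. Given such an $r$, some wrong label belongs to all $r$ candidate sets with probability at least $1/4$:

- In the vector case, this probability is $\gamma^r\ge1-qr\ge1/2$.
- In the scalar case, $r<T$ implies $\gamma^r\ge1/k$. Also $C-1\ge\lfloor k-1\rfloor\ge k/3$. The probability is therefore at least $1-e^{-1/3}>1/4$.

All labels in the intersection of the candidate sets have the same likelihood, and the prior is a product over inputs. The posterior is therefore uniform on that intersection. When the intersection has at least two elements, any learner errs with probability at least $1/2$. Summing over the $d$ inputs gives expected error at least $\varepsilon/16$. ∎

*Proof of Proposition 6.2.* Let $X$ be uniform on $[0,1]$ and let $Y=1$. In each construction, $\mathcal F$ consists of all step functions with rational breakpoints and values in a specified finite set. Such a class realizes every assignment of these values to distinct inputs. In both constructions, every $f\in\mathcal F$ has error $1$.

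First, divide the wrong labels into $m=\lceil1/\gamma\rceil$ blocks of size $r$. Let $S$ consist of the gold label and one uniformly random block. The allowed score vectors are the uniform distributions on the blocks. Then $\mathfrak R_n^{\mathrm v}\le\sqrt{m/r}$ for every $n$. Matching the observed block at each training input gives empirical risk $-\log(1-(1-1/r)^r)$. Letting $N\to\infty$ and then $r\to\infty$ yields $1\le A_1\kappa$.

Second, take the uniform model with $C=2$. The allowed vectors are $(0,1)$ and $(\tau,1-\tau)$, where $\tau=1/A_2$. Then $\mathfrak R_n^{\mathrm v}=\tau/2$. Use the first vector where $s_i=\{1,2\}$, and the second where $s_i=\{1\}$. The empirical risk converges to $q\log A_2$. Hence $1\le A_1q\log A_2+1/2$. ∎
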